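# A short proof of the limit theorem for the extrapolated conditional tail moment estimator

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the conditional tail moment $\theta_{p,\beta}=E(X^\beta\mid X>U(1/p))$ of a non-negative random variable $X$ with tail quantile function $U$. Goegebeur, Guillou, Pedersen and Qin (2022) obtained the limiting distribution of a Weissman-type estimator of this quantity for Pareto-type distributions with extreme value index $\gamma<1/(2\beta)$, under a second order condition with $\rho<0$ and rate conditions on the threshold, on $p$ and on the estimator of $\gamma$. We give an elementary proof of their theorem with no additional assumption. The probabilistic part reduces to a finite sample inequality, obtained by integrating a bound on the variance of a number of exceedances. It uses no distribution theory for order statistics and no Gaussian approximation, and it needs only pairwise independence. For independent observations we also recover the limit theorems at intermediate levels and for the mean and variance of an excess-of-loss payment at extreme levels.

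## 1 Introduction

A reinsurer often has to price losses larger than any claim on record. Let the claim size be a non-negative random variable $X$ with distribution function $F$, survival function $\overline F=1-F$ and tail quantile function $U(x)=\inf\{y:F(y)\ge 1-1/x\}$, $x>1$. The size of the losses beyond the Value-at-Risk $U(1/p)$ is described by the conditional tail moment (CTM)
$$\theta_{p,\beta}=E\big(X^\beta\mid X>U(1/p)\big),\qquad p\in(0,1),\ \beta>0,$$
which is the conditional tail expectation when $\beta=1$.

The CTM was introduced in extreme value statistics by El Methni et al. (2014). El Methni and Stupfler (2017) treat it within a general class of extreme distortion risk measures, by means of a weighted Gaussian approximation of the tail quantile process. For the case $\beta=1$ in a general max-domain of attraction, see Daouia et al. (2025).

Goegebeur et al. (2022) estimate $\theta_{p,\beta}$ by averaging over the $k$ largest of $n$ observations and extrapolating as in Weissman (1978). Their main result, Theorem 2.3 of that paper, says that this estimator inherits the limiting distribution of the estimator of the extreme value index. Their proof has three stages:

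1. A second order expansion of the CTM is derived from a uniform second order inequality for $\overline F$.
2. A central limit theorem for the tail average is derived from the corresponding inequality for $U$, Rényi's representation and the asymptotic normality of intermediate order statistics. Two bias terms are computed and shown to cancel.
3. The extrapolation error is expanded.

In this paper we give a shorter route. It is well known from extreme quantile estimation that the intermediate estimator only needs a relative error of order $k^{-1/2}$; see the proof of Theorem 4.3.8 in de Haan and Ferreira (2006). We show that for the CTM this rate is much easier to obtain than the central limit theorem. It follows from an inequality that holds for every $n$ and $k$ and takes a few lines to prove. After that, it suffices to replace $U$ by a power function, and no bias term of the CTM or of its estimator has to be computed. The only result quoted in the proof is the uniform convergence theorem for regularly varying functions.

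The inequality builds on two known ideas. One is to write a tail average as the integral of a distorted survival function (Wang, 1996; see Bartl and Eckstein, 2024, for its use in finite sample bounds). The other is to integrate the binomial standard deviation, as is done for the empirical Wasserstein distance (Bobkov and Ledoux, 2019). Combining the latter bound with the Lipschitz property of the tail average (Prashanth and Bhat, 2019) loses a factor $(n/k)^{1/2-\gamma\beta}$ in our setting. We avoid this loss by using the flatness of the distortion below the threshold.

Section 2 contains the results for the CTM, and Section 3 their consequences for excess-of-loss reinsurance. All proofs are collected in Section 4.

## 2 Conditional tail moment

Let $X_1,\dots,X_n$ be copies of $X$, with order statistics $X_{1,n}\le\dots\le X_{n,n}$. For $1\le k<n$ and an estimator $\widehat\gamma_k$ of the extreme value index, the intermediate and the extrapolated estimators are
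$$\widehat\theta_{\beta,n}:=\frac1k\sum_{j=1}^kX_{n-j+1,n}^\beta,\qquad \widehat\theta_{p,\beta}:=\Big(\frac{k}{np}\Big)^{\beta\widehat\gamma_k}\,\widehat\theta_{\beta,n}.$$
We work under the usual second order condition. Continuity of $F$ is not assumed anywhere.

**Condition (SOC).** There are $\gamma>0$, $\rho<0$ and a function $A$ of constant sign, tending to $0$ at infinity, such that
$$\lim_{t\to\infty}\frac{U(tx)/U(t)-x^\gamma}{A(t)}=x^\gamma\,\frac{x^\rho-1}{\rho},\qquad x>0.$$

Because $\rho<0$, the function $U$ is then close to an exact power. This fact and its telescoping proof are classical (see de Haan and Ferreira, 2006, Section 2.3 and Appendix B). We include the proof for completeness.

**Lemma 2.1** *Under (SOC) there is a constant $c$ such that, as $t\to\infty$,*
$$\ln U(t)=c+\gamma\ln t+A(t)/\rho+o(|A(t)|),\tag{1}$$
*and*
$$\sup_{s\ge t,\ y\ge1}\Big|\frac{U(sy)}{U(s)\,y^\gamma}-1\Big|=O(|A(t)|).\tag{2}$$

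Let $Y$ denote a Pareto(1) random variable, that is, $P(Y>y)=1/y$ for $y\ge1$, and put
$$m_\beta(t):=E\,U(tY)^\beta,\qquad t>1.$$
The next lemma expresses the CTM through $m_\beta$ and takes care of possible atoms.

**Lemma 2.2** *Suppose that $\overline F$ is everywhere positive, as it is under (SOC). For $p\in(0,1)$ let $t_p:=1/\overline F(U(1/p))$. Then*
$$t_p\ge1/p,\qquad U(t_p)=U(1/p),\qquad\theta_{p,\beta}=m_\beta(t_p).$$

Our key tool is the following inequality, which involves no extreme value condition.

**Lemma 2.3** *Let $X_1,\dots,X_n$ be pairwise independent copies of $X\ge0$, let $1\le k<n$ and $t=n/k$. If $E\,U(tY^2)^\beta<\infty$, then*
$$E\big|\widehat\theta_{\beta,n}-m_\beta(t)\big|\le\frac{1}{\sqrt k}\,E\,U(tY^2)^\beta .$$

The restriction $\gamma<1/(2\beta)$ in the main theorem thus appears as the condition $E\,Y^{2\gamma\beta}<\infty$.

**Theorem 2.1** *Let $X_1,\dots,X_n$ be pairwise independent copies of $X$, where $X$ satisfies (SOC) with $\gamma<1/(2\beta)$. Let $k,n\to\infty$ with $k/n\to0$ and $\sqrt k\,A(n/k)=O(1)$, and let $p=p_n\in(0,k/n]$. Then*
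$$\frac{\widehat\theta_{p,\beta}}{\theta_{p,\beta}}=\Big(\frac k{np}\Big)^{\beta(\widehat\gamma_k-\gamma)}\big\{1+O_P(k^{-1/2})\big\}.\tag{3}$$
*If in addition $k/(np)\to\infty$, $\ln(k/(np))/\sqrt k\to0$ and $\sqrt k(\widehat\gamma_k-\gamma)\xrightarrow{d}\Gamma$, then*
$$\frac{\sqrt k}{\ln(k/(np))}\Big(\frac{\widehat\theta_{p,\beta}}{\theta_{p,\beta}}-1\Big)\xrightarrow{d}\beta\,\Gamma.\tag{4}$$

Theorem 2.3 of Goegebeur et al. (2022) is (4) for i.i.d. observations with $\sqrt kA(n/k)\to\lambda\in\mathbb R$. As in that paper, the convergence of $\widehat\gamma_k$ is a hypothesis, so any estimator satisfying it can be used.

The proof of Theorem 2.1 bypasses the intermediate central limit theorem, which is Theorem 2.2 of Goegebeur et al. (2022). Since that result is of interest in itself, we prove it too. Here we use Rényi's representation, as they do, but centring at the exact conditional mean removes the bias calculations.

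**Theorem 2.2** *Let $X_1,\dots,X_n$ be i.i.d. and satisfy (SOC) with $\gamma<\min\{1/(2\beta_1),1/(2\beta_2)\}$. If $k,n\to\infty$ with $k/n\to0$ and $\sqrt kA(n/k)=O(1)$, then*
$$\sqrt k\begin{pmatrix}\widehat\theta_{\beta_1,n}/\theta_{k/n,\beta_1}-1\\ \widehat\theta_{\beta_2,n}/\theta_{k/n,\beta_2}-1\\ X_{n-k,n}/U(n/k)-1\end{pmatrix}\xrightarrow{d}\begin{pmatrix}(1-\gamma\beta_1)P_{\beta_1}+\beta_1Q\\(1-\gamma\beta_2)P_{\beta_2}+\beta_2Q\\Q\end{pmatrix},$$
*where $Q\sim N(0,\gamma^2)$ is independent of the centred normal vector $(P_{\beta_1},P_{\beta_2})$, and*
$$\operatorname{Cov}(P_{\beta_i},P_{\beta_j})=\operatorname{Cov}(Y^{\gamma\beta_i},Y^{\gamma\beta_j})=\frac{\gamma^2\beta_i\beta_j}{(1-\gamma\beta_i)(1-\gamma\beta_j)(1-\gamma\beta_i-\gamma\beta_j)}.$$

*Note.* The displayed statements of Theorems 2.2 and 2.3 were missing from the copy of Goegebeur et al. (2022) available to us. We have taken their hypotheses and conclusions from the proofs given there, and from Theorems 3.2 and 3.3 of that paper.

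## 3 Premium calculation

Under an excess-of-loss contract with retention $U(1/p)$, the reinsurer pays $(X-U(1/p))_+$. Write $\Pi_\beta(p):=E(X-U(1/p))_+^\beta$ for the moments of this payment and $V(p):=\Pi_2(p)-\Pi_1^2(p)$ for its variance. With $\widehat U:=X_{n-k,n}\,(k/(np))^{\widehat\gamma_k}$, the estimators of Goegebeur et al. (2022) are
$$\widehat\Pi_1(p):=p\big[\widehat\theta_{p,1}-\widehat U\big],\qquad\widehat\Pi_2(p):=p\big[\widehat\theta_{p,2}-2\widehat U\,\widehat\theta_{p,1}+\widehat U^2\big],\qquad\widehat V(p):=\widehat\Pi_2(p)-\widehat\Pi_1^2(p).$$
Their Theorem 3.3 and Corollary 3.1, stated there for continuous $F$, follow from the same argument.

**Corollary 3.1** *Let $X_1,\dots,X_n$ be i.i.d. and satisfy (SOC), and let $k$, $p$ and $\widehat\gamma_k$ satisfy all the conditions of Theorem 2.1. Put $v_n:=\sqrt k/\ln(k/(np))$. If $\gamma<1/2$, then*
$$v_n\big(\widehat\Pi_1(p)/\Pi_1(p)-1\big)\xrightarrow{d}\Gamma.$$
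*If $\gamma<1/4$, then*
$$v_n\big(\widehat\Pi_2(p)/\Pi_2(p)-1\big)\xrightarrow{d}2\Gamma\qquad\text{and}\qquad v_n\big(\widehat V(p)/V(p)-1\big)\xrightarrow{d}2\Gamma.$$

## 4 Proofs

We write $a\wedge b$ and $a\vee b$ for the minimum and the maximum. By the right-continuity of $F$, for $s>1$,
$$U(s)>y\iff s\overline F(y)>1.\tag{5}$$
Consequently, for $t\ge1$ and $r>0$,
$$P\big(U(tY^r)>y\big)=\big(t\overline F(y)\wedge1\big)^{1/r}.\tag{6}$$

**Proof of Lemma 2.1.** For large $t$ let $f(t):=\ln U(t)-\gamma\ln t$ and $D(t):=f(2t)-f(t)$. Since $A(t)\to0$, (SOC) reads
$$\frac{f(tx)-f(t)}{A(t)}\to\frac{x^\rho-1}\rho,\qquad x>0.$$
Hence $D(t)\sim A(t)(2^\rho-1)/\rho$. Subtracting the relations for $2x$ and $x$ gives $D(tx)/D(t)\to x^\rho$.

In particular $|D(2t)|\le2^{\rho/2}|D(t)|$ for large $t$. Thus $\sum_jD(2^jt)$ converges, which means that $f(2^jt)$ has a finite limit $c$ as $j\to\infty$. This limit does not depend on $t$, because $f(2^jtx)-f(2^jt)\to0$ for every $x>0$. By dominated convergence,
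$$c-f(t)=\sum_{j\ge0}D(2^jt)\sim\frac{D(t)}{1-2^\rho}\sim-\frac{A(t)}\rho,$$
which is (1).

The uniform convergence theorem states that if $g$ is positive and measurable and $g(tx)/g(t)\to x^\rho$ for all $x>0$, with $\rho<0$, then the convergence is uniform on $[a,\infty)$ for each $a>0$ (Bingham et al., 1987, Theorem 1.5.2). Applied to $|D|$, it gives
$$A(tx)/A(t)\to x^\rho\quad\text{uniformly in }x\ge1/2.\tag{7}$$
Therefore $\sup_{s\ge t}|f(s)-c|=O(|A(t)|)$. Since $U(sy)/(U(s)y^\gamma)=e^{f(sy)-f(s)}$, this proves (2). $\square$

**Proof of Lemma 2.2.** Let $u=U(1/p)$. By (5) with $s=1/p$ and $y=u$, we have $t_p\ge1/p$, and so $U(t_p)\ge u$. By (5) with $s=t_p$, we have $U(t_p)\le u$. Finally, $P(X>y\mid X>u)=t_p\overline F(y)\wedge1$. By (6), the conditional law of $X$ given $X>u$ is therefore that of $U(t_pY)$. $\square$

**Proof of Lemma 2.3.** For $x>0$ let
$$h_n(x):=\frac1k\sum_{i=1}^n\mathbf 1\{X_i^\beta>x\},\qquad h(x):=E\,h_n(x)=t\overline F(x^{1/\beta}).$$
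Pairwise independence gives $\operatorname{Var}h_n(x)\le h(x)/k$. Among the $k$ largest of the $X_i^\beta$, the proportion exceeding $x$ is $h_n(x)\wedge1$. Together with (6), this yields
$$\widehat\theta_{\beta,n}=\int_0^\infty(h_n\wedge1)\,dx,\qquad m_\beta(t)=\int_0^\infty(h\wedge1)\,dx,\qquad E\,U(tY^2)^\beta=\int_0^\infty\sqrt{h\wedge1}\,dx.$$
For $a,b\ge0$ we have
$$|a\wedge1-b\wedge1|\le\frac{|a-b|}{b\vee1}.$$
This is clear if $b\le1$ or if $a,b\ge1$, and for $a<1<b$ it says $1-a\le1-a/b$. By the Cauchy–Schwarz inequality, at every $x$,
$$E\,|h_n\wedge1-h\wedge1|\le\frac{\sqrt{h/k}}{h\vee1}\le\frac{\sqrt{h\wedge1}}{\sqrt k}.$$
Integrating over $x$ proves the lemma. $\square$

**Proof of Theorem 2.1.** Put $t=n/k$ and $d=k/(np)\ge1$. By (2) and $A(t)=O(k^{-1/2})$,
$$U(sy)^\beta=U(s)^\beta y^{\gamma\beta}\{1+O(k^{-1/2})\}\quad\text{uniformly in }s\ge t,\ y\ge1.\tag{8}$$
Take $y=Y$ and $y=Y^2$ in (8). Since $E\,Y^a=1/(1-a)$ for $a<1$, we obtain, uniformly in $s\ge t$,
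$$m_\beta(s)=\frac{U(s)^\beta}{1-\gamma\beta}\{1+O(k^{-1/2})\},\qquad E\,U(sY^2)^\beta=O\big(U(s)^\beta\big).\tag{9}$$
Lemma 2.3, Markov's inequality and (9) at $s=t$ give
$$\widehat\theta_{\beta,n}=\frac{U(t)^\beta}{1-\gamma\beta}\{1+O_P(k^{-1/2})\}.\tag{10}$$
Lemma 2.2, (9) at $s=t_p$, and (8) at $s=t$, $y=d$ give
$$\theta_{p,\beta}=\frac{U(1/p)^\beta}{1-\gamma\beta}\{1+O(k^{-1/2})\}=\frac{d^{\gamma\beta}\,U(t)^\beta}{1-\gamma\beta}\{1+O(k^{-1/2})\}.\tag{11}$$
Dividing (10) by (11) and multiplying by $d^{\beta\widehat\gamma_k}$ proves (3).

Under the additional conditions, $W_n:=\beta(\widehat\gamma_k-\gamma)\ln d=o_P(1)$, so (3) becomes
$$\widehat\theta_{p,\beta}/\theta_{p,\beta}-1=W_n\{1+o_P(1)\}+O_P(k^{-1/2}).$$
Multiplying by $\sqrt k/\ln d$ and using $\ln d\to\infty$, we obtain (4). $\square$

This completes the proof of the main theorem. For the two remaining results we keep the notation $t$ and $d$. Note that (2) with $s=1/p$ and $y=p\,t_p$, combined with $U(t_p)=U(1/p)$, gives
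$$p\,t_p=1+O(k^{-1/2})\qquad\text{for }p\le k/n.\tag{12}$$

**Proof of Theorem 2.2.** We use two classical facts about the order statistics of $n$ independent Pareto(1) variables:

- The ratios $Y_{n-j+1,n}/Y_{n-k,n}$, $j=1,\dots,k$, are independent of $Y_{n-k,n}$ and are distributed as the decreasing order statistics of $k$ independent Pareto(1) variables (Rényi, 1953).
- $\sqrt k\,(Y_{n-k,n}/t-1)\xrightarrow{d}N(0,1)$ (de Haan and Ferreira, 2006, Corollary 2.2.2).

Since $U(Y)$ is distributed as $X$, we may thus assume that
$$X_{n-k,n}=U(T),\qquad\widehat\theta_{\beta,n}=\frac1k\sum_{j=1}^kU(TY_j)^\beta,\quad\beta\in\{\beta_1,\beta_2\},$$
where the $Y_j$ are i.i.d. Pareto(1), independent of $T$, and $Q_n:=\gamma\sqrt k\ln(T/t)\xrightarrow{d}Q$.

Let $g_s(y):=U(sy)^\beta/m_\beta(s)-(1-\gamma\beta)y^{\gamma\beta}$. Then $E\,g_s(Y)=0$. By (2), $\sup_{y\ge1}y^{-\gamma\beta}|g_s(y)|\to0$ as $s\to\infty$, and hence $E\,g_s(Y)^2\to0$. Since $T\to\infty$ in probability, Chebyshev's inequality conditionally on $T$ shows that $k^{-1/2}\sum_jg_T(Y_j)=o_P(1)$. That is,
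$$\sqrt k\Big(\frac{\widehat\theta_{\beta,n}}{m_\beta(T)}-1\Big)=(1-\gamma\beta)P_{n,\beta}+o_P(1),\qquad P_{n,\beta}:=\frac1{\sqrt k}\sum_{j=1}^k\Big(Y_j^{\gamma\beta}-\frac1{1-\gamma\beta}\Big).\tag{13}$$

Next, $m_\beta(s)=s\int_s^\infty U(v)^\beta v^{-2}\,dv$ is locally absolutely continuous. The derivative of $\ln m_\beta$ with respect to $\ln s$ is almost everywhere equal to $1-U(s)^\beta/m_\beta(s)$, which tends to $\gamma\beta$ by (2). Lemma 2.2 and (12) with $p=k/n$ therefore give
$$\sqrt k\ln\frac{m_\beta(T)}{\theta_{k/n,\beta}}=\{\gamma\beta+o_P(1)\}\sqrt k\ln\frac T{t_{k/n}}=\beta Q_n+o_P(1).\tag{14}$$

Finally, $T/t\to1$ in probability, so (1) and (7) give
$$\sqrt k\ln\frac{U(T)}{U(t)}=Q_n+o_P\big(\sqrt k\,|A(t)|\big)=Q_n+o_P(1).\tag{15}$$
By the central limit theorem and independence, $(P_{n,\beta_1},P_{n,\beta_2},Q_n)\xrightarrow{d}(P_{\beta_1},P_{\beta_2},Q)$. The theorem follows from (13)–(15). $\square$

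**Proof of Corollary 3.1.** Let $\beta\in\{1,2\}$ with $\gamma<1/(2\beta)$, and let $u=U(1/p)$. Conditioning on $X>u$ gives
$$\Pi_1(p)=\frac{\theta_{p,1}-u}{t_p},\qquad\Pi_2(p)=\frac{\theta_{p,2}-2u\,\theta_{p,1}+u^2}{t_p}.$$
Insert (8), (11) and (12) in these identities. In the definitions of the estimators, insert (10) and the relation $X_{n-k,n}=U(t)\{1+O_P(k^{-1/2})\}$ from Theorem 2.2. The result is
$$\Pi_\beta(p)=p\,d^{\beta\gamma}U(t)^\beta\{c_\beta+O(k^{-1/2})\},\qquad\widehat\Pi_\beta(p)=p\,d^{\beta\widehat\gamma_k}U(t)^\beta\{c_\beta+O_P(k^{-1/2})\},$$
where $c_\beta:=E(Y^\gamma-1)^\beta>0$. For $\gamma<1/4$, the same formulas then hold for $V(p)$ and $\widehat V(p)$, with $\beta=2$ and with $c_2$ replaced by $c_2-p\,c_1^2$, which tends to $c_2$. Each of the three ratios thus has the form (3), and the last step in the proof of Theorem 2.1 applies. $\square$

## References

Bartl, D. and Eckstein, S. (2024). Optimal nonparametric estimation of the expected shortfall risk. arXiv:2405.00357.

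Bingham, N.H., Goldie, C.M. and Teugels, J.L. (1987). *Regular Variation*. Cambridge University Press.

Bobkov, S. and Ledoux, M. (2019). One-dimensional empirical measures, order statistics, and Kantorovich transport distances. *Memoirs of the American Mathematical Society*, 261, no. 1259.

Daouia, A., Stupfler, G. and Usseglio-Carleve, A. (2025). Corrected inference about the extreme Expected Shortfall in the general max-domain of attraction. Toulouse School of Economics Working Paper 1565.

de Haan, L. and Ferreira, A. (2006). *Extreme Value Theory: An Introduction*. Springer.

El Methni, J., Gardes, L. and Girard, S. (2014). Non-parametric estimation of extreme risk measures from conditional heavy-tailed distributions. *Scandinavian Journal of Statistics*, 41, 988–1012.

El Methni, J. and Stupfler, G. (2017). Extreme versions of Wang risk measures and their estimation for heavy-tailed distributions. *Statistica Sinica*, 27, 907–930.

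Goegebeur, Y., Guillou, A., Pedersen, T. and Qin, J. (2022). Extreme-value based estimation of the conditional tail moment with application to reinsurance rating. *Insurance: Mathematics and Economics*, 107, 102–122.

Prashanth, L.A. and Bhat, S.P. (2019). A Wasserstein distance approach for concentration of empirical risk estimates. arXiv:1902.10709.

Rényi, A. (1953). On the theory of order statistics. *Acta Mathematica Academiae Scientiarum Hungaricae*, 4, 191–231.

Wang, S. (1996). Premium calculation by transforming the layer premium density. *ASTIN Bulletin*, 26, 71–92.

Weissman, I. (1978). Estimation of parameters and large quantiles based on the $k$ largest observations. *Journal of the American Statistical Association*, 73, 812–815.
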